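# A Short Convergence Proof for Policy Gradient with ϕ-Divergence-Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ni and Lai proposed a three-time scale policy gradient method for ϕ-Divergence-Risk (PhiD-R) and stated that it converges almost surely to a locally optimal policy. A two-action example shows that this statement is false as printed. This paper gives a short proof of a corrected theorem. Under the assumptions of the original analysis, the auxiliary parameters become optimal and the policy sequence has a stationary limit point. The original conclusion holds in full when the stationary policies are strict local minimizers. The proof applies one discrete argument to each of the three parameters. It needs no differential equation, stochastic approximation theorem, Lipschitz gradient or uniqueness of minimizers.

**Index Terms**—risk-sensitive, ϕ-divergence, policy gradient, multi-time scale, almost sure convergence

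## I. INTRODUCTION

Risk-sensitive reinforcement learning (RL) judges a policy by a risk measure of its total cost, so that rare and expensive outcomes receive extra weight. Ni and Lai [1] treat the coherent risk measures generated by ϕ-divergences [2]. Their algorithm updates two auxiliary scalars and a policy parameter on three time scales. Their main result [1, Theorem 2] asserts almost sure convergence to a locally optimal policy.

Following [3], the argument in [1] attaches a projected ordinary differential equation (ODE) to each parameter. It checks Lipschitz and noise conditions for each, invokes the theory of [4], and carries out Lyapunov analyses with separate boundary cases. This suggests a question:

*Can the limiting behavior of the algorithm be read directly from its update rule?*

We show that it can, but the statement must first be corrected. Section V gives an instance that meets every assumption of [1] and in which no run approaches a local optimum. The printed theorem therefore has no proof. We prove its conclusion under one added hypothesis on the stationary policies, which is implied by the stability hypothesis of the two-time scale theorem invoked in [1].

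The proof rests on three observations: 1) each parameter has an optimality gap, and every level that the gap keeps crossing contains a point where descent stalls; 2) descent can stall only where a first-order condition holds; 3) for the two auxiliary parameters, this condition forces the gap to vanish. The only probabilistic tool is the almost sure convergence of $L^2$-bounded martingales.

Several earlier works are close to ours. Arguing by level crossings and short windows goes back to Nurminskii [5]. Ermoliev and Norkin [6] developed that method for nonsmooth stochastic problems on one time scale, and our Lemmas 2 and 3 are in their tradition. The condition that stationary values contain no interval is also standard [6], [7], as is the convexity of the ϕ-divergence dual. Our contribution is to run the method inductively on successive partial minima of one objective, so that a single window estimate handles all three time scales and their projections.

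Other approaches need more structure or more machinery. Li and Milzarek [8] give a direct analysis of proximal stochastic gradient with a single stepsize. Vidyasagar [9] treats two time scales by martingales, assuming global exponential stability. Singh, Borkar and Moulines [10] allow projections but assume a contractive fast map. Ramaswamy and Bhatnagar [11] handle set-valued dynamics through differential inclusions.

Section II recalls PhiD-R, and Section III sets up the problem. Section IV states the algorithm and the corrected theorem. Section V gives the counterexample, and Section VI concludes. Appendices A–C contain the complete proof, and Appendix D is an optional supplement.

## II. PRELIMINARIES

Let $\phi$ be closed and convex with $\phi(1)=0$. Let $\phi^*$ be its conjugate and $D_\phi$ the associated divergence.

**Definition 1.** (ϕ-Divergence-Risk) For a bounded random variable $Z$ and $\beta>0$,
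$$\text{PhiD-R}_{\phi,\beta}[Z]=\sup\{\mathbb E_Q[Z]: Q\ll P,\ D_\phi(Q,P)\le\beta\}.$$

**Theorem 1** (Theorem 5.1 of [2])**.** *For such $Z$ and $\beta$,*
$$\text{PhiD-R}_{\phi,\beta}[Z]=\inf_{\nu>0,\ \omega\in\mathbb R}\nu\left[\omega+\mathbb E_P\,\phi^*\!\left(\frac Z\nu-\omega+\beta\right)\right].\tag{1}$$

This formula explains the objective below. The convergence proof does not use it.

## III. PROBLEM STATEMENT

Consider a Markov decision process (MDP) with finite or countable state and action spaces, a fixed initial state, costs in $[0,C_{\max}]$, discount $\gamma\in[0,1]$ and finite horizon $T$. The policy $\pi(a|x,\theta)$ has its parameter in a compact convex set $\Theta\subset\mathbb R^\kappa$. A trajectory $\xi$ has cost and probability
$$J(\xi)=\sum_{t<T}\gamma^tC(x_t,a_t),\qquad \mathbb P_\theta(\xi)=\prod_{t<T}\pi(a_t|x_t,\theta)P(x_{t+1}|x_t,a_t).$$
Writing $u_\xi=J(\xi)/\nu-\omega+\beta$, the objective obtained from (1) is
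$$L(\nu,\omega,\theta)=\nu\omega+\nu\sum_\xi\mathbb P_\theta(\xi)\,\phi^*(u_\xi).\tag{2}$$

We number the assumptions as in [1], where the last two appear inside the proof.

**Assumption 1.** The policy is continuously differentiable in $\theta$, and $\|\nabla_\theta\pi\|\le B\pi$ for a constant $B$.

**Assumption 2.** The stepsizes $\zeta_i(k)>0$, $i=1,2,3$, satisfy $\sum_k\zeta_i(k)=\infty$ and $\sum_k\zeta_i(k)^2<\infty$. Moreover, $\zeta_2=o(\zeta_1)$ and $\zeta_3=o(\zeta_2)$.

**Assumption 3.** The auxiliary parameters are confined to a box: $\nu\in\mathcal Z_1=[V_{\min},V_{\max}]$ with $V_{\min}>0$, and $\omega\in\mathcal Z_2=[W_{\min},W_{\max}]$.

**Assumption 4.** The function $\phi^*$ is finite and differentiable on a compact interval $U$ containing all the resulting values $u_\xi$.

Assumptions 1 and 4 are weaker than in [1], which also requires $\nabla_\theta\pi$ to be Lipschitz and $(\phi^*)''$ to be bounded. Neither version of Assumption 4 allows $U$ to straddle a kink, such as the one for Conditional Value-at-Risk (CVaR).

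The risk computed over the box is
$$R(\theta)=\min_{(\nu,\omega)\in\mathcal Z_1\times\mathcal Z_2}L(\nu,\omega,\theta).\tag{3}$$
A policy is *locally optimal* if it is a local minimizer of $R$ on $\Theta$.

**Definition 2.** (Stationary policy) A point $\theta\in\Theta$ is stationary if some minimizer $(\nu,\omega)$ in (3) satisfies
$$\langle\nabla_\theta L(\nu,\omega,\theta),\theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta.\tag{4}$$
The set of stationary points is denoted by $\mathcal S$.

Every locally optimal $\theta$ is stationary. Indeed, for a minimizer $(\nu,\omega)$, the function $L(\nu,\omega,\cdot)$ lies above $R$ and equals it at $\theta$, so it also has a local minimum there.

## IV. TRAJECTORY-BASED POLICY GRADIENT

Write $z=(z^1,z^2,z^3)=(\nu,\omega,\theta)$, $\mathcal Z_3=\Theta$ and $\mathcal Z=\mathcal Z_1\times\mathcal Z_2\times\mathcal Z_3$. At iteration $k$, Algorithm 1 of [1] draws $N$ fresh trajectories from $\mathbb P_{\theta_k}$. Its gradient estimates $G_k^1,G_k^2,G_k^3$ are the sample means, evaluated at $z_k$, of
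$$\omega+\phi^*(u_\xi)-\frac{J(\xi)}\nu(\phi^*)'(u_\xi),\qquad \nu-\nu(\phi^*)'(u_\xi),\qquad \nu\phi^*(u_\xi)\nabla_\theta\log\mathbb P_\theta(\xi).\tag{5}$$
With $\Gamma_i$ the Euclidean projection onto $\mathcal Z_i$, the updates are
$$z_{k+1}^i=\Gamma_i\big[z_k^i-\zeta_i(k)G_k^i\big],\qquad i=1,2,3.\tag{6}$$
An outer loop may enlarge the box and run (6) again. As in [1], the limit $k\to\infty$ refers to a run with a fixed box.

**Theorem 2.** *(Local Optimality, corrected) Under Assumptions 1–4, for every $z_0\in\mathcal Z$ and $N\ge1$, the following hold almost surely.*

1) *$L(\nu_k,\omega_k,\theta_k)-R(\theta_k)\to0$.*
2) *The sequence $\theta_k$ has a stationary limit point. If $R(\theta_k)$ converges, all its limit points are stationary. The values $R(\theta_k)$ do converge if $R(\mathcal S)$ contains no interval of positive length.*
3) *If every stationary policy is a local minimizer of $R$, every limit point of $\theta_k$ is locally optimal. If every stationary policy is a strict local minimizer, $\theta_k$ converges to a locally optimal policy $\theta^*$.*

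*Proof Sketch.* Minimize $L$ over $\nu$, then over $\omega$, then over $\theta$, and call the three successive decreases the gaps. Suppose the faster gaps tend to zero and the next gap fails to decrease over a short window. Nonexpansiveness of the projection shows that the corresponding parameter has negligible net displacement, and this yields its first-order condition. Convexity then forces the first two gaps to zero, one after the other. The third application gives stationarity of the policy. Appendix B contains the full proof.

**Remark 1.** The two-time scale theorem quoted in [1, Section IV] requires the fast and slow ODEs to have globally asymptotically stable equilibria. In that case $\mathcal S$ is a single point, which must be the unique minimizer of $R$. Part 3 thus gives the conclusion of [1] whenever those hypotheses hold.

**Remark 2.** The outer loop aims to move the boundary of the box away from the minimizers. If all minimizers in (3) are interior at $\theta^*$, compactness shows that the same holds for nearby $\theta$. By (8) below, they then minimize over all $\nu>0$ and $\omega\in\mathbb R$. Hence $R$ equals PhiD-R near $\theta^*$, and local optimality carries over to the unrestricted risk.

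**Remark 3.** For the usual polynomial stepsizes and Lipschitz $\nabla L$, Appendix D shows that all limit points are stationary with no condition on $\mathcal S$.

## V. A COUNTEREXAMPLE

This section shows that the hypothesis in part 3 cannot simply be deleted.

**Proposition 1.** *There is an instance satisfying all four assumptions of [1] in which $\Theta=[-1,1]$, the only locally optimal policy is $-1$, and every run with $\theta_0\in[0,1]$ stays in $[0,1]$.*

*Proof.* Take one state, $T=1$, and actions $0$ and $1$ with costs $0$ and $1$. Action $1$ has probability
$$q(\theta)=\tfrac12+\tfrac14\sin^3\theta.$$
Use the Kullback–Leibler (KL) divergence, so that $\phi^*(u)=e^{u-1}$, with $\beta=1/4$ and any box. The policy has bounded derivatives of all orders, and $|\nabla_\theta\log\pi|\le3\min\{1,\theta^2\}$ on $\mathbb R$. Hence $|G_k^3|\le K_0\theta_k^2$, where $K_0=3V_{\max}\max_U\phi^*$. Choose
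$$\zeta_1(k)=(k+1)^{-2/3},\qquad\zeta_2(k)=(k+1)^{-5/6},\qquad\zeta_3(k)=\frac1{K_0(k+1)}.$$
All the assumptions hold. If $\theta_k\in[0,1]$, then $\theta_k-\zeta_3(k)G_k^3\ge\theta_k-\theta_k^2\ge0$, so $\theta_{k+1}\in[0,1]$.

Both $q$ on $\Theta$ and $\phi^*$ are strictly increasing. Thus $L$ is strictly increasing in $\theta$ for every $(\nu,\omega)$, and so is $R$. Every local minimizer of either has $\theta=-1$. ∎

The box is not the cause. Since $\mathrm{KL}(1\|q)\ge\log(4/3)>1/4$, the unrestricted risk is the root $r\in(q,1)$ of the Bernoulli equation $\mathrm{KL}(r\|q)=1/4$. For $r>q$ this divergence strictly increases in $r$ and strictly decreases in $q$, so the root is also strictly increasing in $\theta$. Moreover, from $\theta_0=0$ the policy never moves, whatever the stepsizes and however the box is enlarged.

The faulty step is at the end of [1, Appendix B-D]. Decrease of $L$ away from equilibria does not imply that the equilibrium reached is a local minimum.

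## VI. CONCLUSION

We have shown that the local optimality theorem of [1] needs an additional hypothesis, and we have proved a corrected version by applying one elementary argument three times. The proof allows any compact convex parameter set and all stepsizes admitted in [1]. It does not treat nondifferentiable conjugates. We also leave open whether Assumptions 1–4 alone force every limit point to be stationary.

## APPENDIX A
## PROPERTIES OF THE GRADIENTS

Assumption 1 gives $\|\nabla_\theta\mathbb P_\theta(\xi)\|\le TB\,\mathbb P_\theta(\xi)$. Integrating along segments yields $\mathbb P_\theta(\xi)\le e^{TB\operatorname{diam}\Theta}\,\mathbb P_{\theta_0}(\xi)$. Also, $(\phi^*)'$ is continuous on $U$, because $\phi^*$ is convex and differentiable. The series (2) and its termwise derivatives therefore converge uniformly, and $L$ is continuously differentiable on $\mathcal Z$.

The partial gradients $\nabla_iL$ are the expectations of the bounded quantities (5). Thus, for a constant $K$ and the history $\mathcal F_k$ before the $k$-th batch,
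$$\|G_k^i\|\le K,\qquad\|\nabla_iL\|\le K,\qquad\mathbb E[G_k^i\mid\mathcal F_k]=\nabla_iL(z_k).\tag{7}$$

**Proposition 2.** *For $z=(\nu,\omega,\theta)\in\mathcal Z$, $\nu'>0$ and $\omega'\in\mathbb R$,*
$$L(\nu',\omega',\theta)-L(z)\ge\nabla_1L(z)(\nu'-\nu)+\frac{\nu'}\nu\nabla_2L(z)(\omega'-\omega).\tag{8}$$
*Moreover, for fixed $\theta$, the vectors $\nabla_\theta L(\nu,\omega,\theta)$ at the minimizers in (3) form a convex set.*

*Proof.* Let $u'_\xi=J(\xi)/\nu'-\omega'+\beta$. The tangent inequality for $\phi^*$ at $u_\xi$ gives
$$\nu'\phi^*(u'_\xi)\ge\nu'\phi^*(u_\xi)-(\phi^*)'(u_\xi)\Big[\frac{J(\xi)}\nu(\nu'-\nu)+\nu'(\omega'-\omega)\Big].$$
Add $\nu'\omega'=\nu\omega+\omega(\nu'-\nu)+\nu'(\omega'-\omega)$ and take expectations to obtain (8).

In the coordinates $(\nu,\eta)=(\nu,\nu\omega)$, the box is a convex trapezoid. Each function $h_\xi=\nu\phi^*((J(\xi)-\eta)/\nu+\beta)$ is convex, being a perspective of a convex function. Hence $L=\eta+\sum_\xi\mathbb P_\theta(\xi)h_\xi$ has a convex set of minimizers. Since $L$ is constant on that set, every $h_\xi$ with $\mathbb P_\theta(\xi)>0$ is affine there. The other trajectories have $\nabla_\theta\mathbb P_\theta(\xi)=0$. So $\nabla_\theta L=\sum_\xi h_\xi\nabla_\theta\mathbb P_\theta(\xi)$ is affine on that set, and its image is convex. ∎

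## APPENDIX B
## PROOF OF THEOREM 2: CONVERGENCE ANALYSIS

Let $L_0=L$, and let $L_i(z)$ be the minimum of $L$ over the first $i$ blocks with the others held fixed. Thus $L_2=R$ and $L_3=\min R$. Define the *gaps*
$$\Delta_i=L_{i-1}-L_i\ge0,\qquad i=1,2,3.$$
Partial minimization preserves Lipschitz continuity. So $\Delta_i$ is Lipschitz, and it depends only on the blocks $j\ge i$. The points obtained from $\bar z$ by optimizing the blocks faster than $i$ form the compact set
$$M_i(\bar z)=\{z\in\mathcal Z: z^j=\bar z^j\text{ for }j\ge i,\ L(z)=L_{i-1}(\bar z)\}.$$

Call $\bar z$ an *$i$-stall point* of a run if there are a subsequence $z_n\to\bar z$, a constant $\tau_0>0$ and numbers $0\le\delta_n\to0$ such that, along the subsequence,
$$\Delta_i(z_k)\ge\Delta_i(\bar z)-\delta_n\quad\text{whenever }k\ge n\text{ and }\sum_{l=n}^{k-1}\zeta_i(l)\le\tau_0.\tag{9}$$

In Appendix C, Lemma 1 controls the noise, and we fix a run on which it holds. Lemma 2 provides an $i$-stall point at the level $\liminf\Delta_i(z_k)$ and at every level strictly between the lower and upper limits. In particular, *if $\Delta_i$ vanishes at all $i$-stall points, then $\Delta_i(z_k)\to0$.* Lemma 3 shows that, once the faster gaps tend to zero, each $i$-stall point $\bar z$ admits a vector
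$$g\in\operatorname{conv}\nabla_iL(M_i(\bar z))\quad\text{with}\quad\langle g,v-\bar z^i\rangle\ge0\ \text{ for all }v\in\mathcal Z_i.\tag{10}$$

### A. Convergence of the ν-gap

Let $\bar z$ be a 1-stall point. There are no faster gaps, and $M_1(\bar z)=\{\bar z\}$. By (10) and (8) with $\omega'=\bar\omega$, the value $\bar\nu$ minimizes $L(\cdot,\bar\omega,\bar\theta)$ on $\mathcal Z_1$. So $\Delta_1(\bar z)=0$, and therefore $\Delta_1(z_k)\to0$.

### B. Convergence of the ω-gap

Let $\bar z$ be a 2-stall point, and let $(\nu',\omega')$ attain $R(\bar\theta)$. By (10) with $v=\omega'$, some $z=(\nu,\bar\omega,\bar\theta)\in M_2(\bar z)$ satisfies $\nabla_2L(z)(\omega'-\bar\omega)\ge0$. Also $\nabla_1L(z)(\nu'-\nu)\ge0$, because $\nu$ is optimal for $(\bar\omega,\bar\theta)$. Now (8) gives $R(\bar\theta)\ge L(z)=L_1(\bar z)$. So $\Delta_2(\bar z)=0$, and therefore $\Delta_2(z_k)\to0$.

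Since $L-R=\Delta_1+\Delta_2$, part 1 follows.

### C. Stationarity of θ

Let $\bar z$ be a 3-stall point. The set $\nabla_3L(M_3(\bar z))$ is convex by Proposition 2, so (10) says that $\bar\theta\in\mathcal S$.

Apply Lemma 2 to $\Delta_3=R-\min R$. A 3-stall point always exists. If $R(\theta_k)$ converges, every limit point of $z_k$ is a 3-stall point. If it does not converge, $R(\mathcal S)$ contains the open interval between its lower and upper limits. This proves part 2.

### D. Local optimality

A local minimizer minimizes $R$ on the intersection of $\Theta$ with some ball of rational center and radius. The ball determines the minimum value. For a strict local minimizer, the ball can be chosen to determine the point as well.

Under the first hypothesis of part 3, $R(\mathcal S)$ is therefore countable. By part 2, all limit points lie in $\mathcal S$ and so are locally optimal.

Under the second hypothesis, $\mathcal S$ itself is countable. Since $\theta_{k+1}-\theta_k\to0$, the limit points of each coordinate of $\theta_k$ fill an interval. This interval is countable, so it is a single point. Hence $\theta_k$ converges. ∎

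## APPENDIX C
## TECHNICAL LEMMAS

Fix $i$, and abbreviate $y_k=z_k^i$ and $\zeta_k=\zeta_i(k)$.

**Lemma 1.** *Almost surely there are numbers $0<\epsilon_n\to0$ such that, for all $m>n$ and $v\in\mathcal Z_i$,*
$$\|y_m-v\|^2-\|y_n-v\|^2\le2\sum_{k=n}^{m-1}\zeta_k\langle\nabla_iL(z_k),v-y_k\rangle+\epsilon_n.\tag{11}$$

*Proof.* The projection is nonexpansive and fixes $v$, so
$$\|y_{k+1}-v\|^2\le\|y_k-v\|^2+2\zeta_k\langle G_k^i,v-y_k\rangle+K^2\zeta_k^2.\tag{12}$$
Put $e_k=G_k^i-\nabla_iL(z_k)$. By (7) and Assumption 2, the partial sums of $\sum\zeta_ke_k$ and $\sum\zeta_k\langle e_k,y_k\rangle$ are $L^2$-bounded martingales. Both series therefore converge almost surely. Sum (12) over $n\le k<m$. The contributions of these two series and of $\sum\zeta_k^2$ tend to zero as $n\to\infty$, uniformly in $m$ and in the bounded variable $v$. ∎

**Lemma 2.** *Let $w_k=\Delta_i(z_k)$. Limit points $\bar z$ with $\Delta_i(\bar z)=\liminf w_k$ exist, and each is an $i$-stall point. If $\liminf w_k<c<\limsup w_k$, some $i$-stall point has $\Delta_i(\bar z)=c$.*

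*Proof.* The first claim follows from compactness and the definition of the lower limit.

For the second, note that $|w_{k+1}-w_k|\le K'\zeta_k$ for a constant $K'$, since $\Delta_i$ is Lipschitz and ignores the faster blocks. Choose $c'$ with $c<c'<\limsup w_k$. There are arbitrarily large $n<n'$ with
$$w_n\le c,\qquad w_k>c\ \text{ for }n<k\le n',\qquad w_{n'}>c'.$$
For these, $w_n>c-K'\zeta_n$ and $\sum_{k=n}^{n'-1}\zeta_k>(c'-c)/K'$. Any limit point of these $z_n$ has gap $c$ and satisfies (9) with $\tau_0=(c'-c)/K'$ and $\delta_n=K'\zeta_n$. ∎

**Lemma 3.** *Suppose that (11) holds and that $\Delta_j(z_k)\to0$ for all $j<i$. Then every $i$-stall point $\bar z$ satisfies (10).*

*Proof.* Write $\bar y=\bar z^i$ and $M=M_i(\bar z)$. For $n$ in the subsequence of (9), let $m>n$ be the first index with
$$\tau:=\sum_{k=n}^{m-1}\zeta_k\ge\big(\epsilon_n+\delta_n+\|z_n-\bar z\|\big)^{1/3}.$$
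Then $\tau\to0$, and each of $\epsilon_n$, $\delta_n$ and $\|z_n-\bar z\|$ is at most $\tau^3$. All estimates below are for $n\to\infty$ along the subsequence, uniformly in $n\le k<m$.

By (6) and Assumption 2,
$$y_k-\bar y=O(\tau),\qquad z_k^j-\bar z^j=o(\tau)\quad(j>i).\tag{13}$$
By hypothesis, $L(z_k)-L_{i-1}(z_k)\to0$. Every limit point of the iterates in these windows therefore lies in $M$. By compactness, we can choose $\hat z_k\in M$ with $z_k-\hat z_k=o(1)$. Put
$$g_k=\nabla_iL(\hat z_k)=\nabla_iL(z_k)+o(1).$$

Let $\tilde z_k$ be $\hat z_k$ with its $i$-th block $\bar y$ replaced by $y_k$. Then
$$L(\tilde z_k)-L(\hat z_k)\ \ge\ L_{i-1}(\tilde z_k)-L_{i-1}(\bar z)\ =\ \Delta_i(\tilde z_k)-\Delta_i(\bar z)\ \ge\ -o(\tau).$$
The first step uses $\hat z_k\in M$. The second holds because $\tilde z_k$ and $\bar z$ share their blocks $j>i$. The third uses (9) and $\Delta_i(\tilde z_k)=\Delta_i(z_k)+o(\tau)$, which follows from (13).

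Since $\nabla L$ is uniformly continuous, the left side equals $\langle g_k,y_k-\bar y\rangle+o(\tau)$. Consequently,
$$\langle\nabla_iL(z_k),\bar y-y_k\rangle\le o(\tau).$$

Now use (11) twice. With $v=\bar y$, it gives $\|y_m-\bar y\|^2\le o(\tau^2)$, so $y_m-y_n=o(\tau)$. For an arbitrary $v\in\mathcal Z_i$, the left side of (11) is then $o(\tau)$. Dividing by $2\tau$ yields
$$\Big\langle\frac1\tau\sum_{k=n}^{m-1}\zeta_kg_k,\ v-\bar y\Big\rangle\ge-o(1).$$
These averages do not depend on $v$, and they lie in the compact set $\operatorname{conv}\nabla_iL(M)$. Any of their limit points satisfies (10). ∎

## APPENDIX D
## MONOTONE STEPSIZE RATIOS

This appendix proves Remark 3 and is not needed for Theorem 2. It adapts the Moreau envelope argument of Davis and Drusvyatskiy [12]. Weighted envelopes also appear in [13].

**Proposition 3.** *In addition to Assumptions 1–4, let $\nabla L$ be $\Lambda$-Lipschitz on $\mathcal Z$, and let $\zeta_2/\zeta_1$ and $\zeta_3/\zeta_1$ be eventually nonincreasing. Then, almost surely, $R(\theta_k)$ converges and every limit point of $\theta_k$ is stationary.*

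For a finite MDP, the Lipschitz condition follows from the assumptions of [1]. The ratio condition holds for all admissible stepsizes of the form $c_i(k+1)^{-p_i}$.

*Proof.* Consider $k$ so large that the numbers $\lambda_i(k)=\zeta_i(k)/(\Lambda\zeta_1(k))$ are nonincreasing and at most $1/\Lambda$. Define
$$F_k(z)=\min_{v\in\mathcal Z}\Big\{L(v)+\sum_i\frac{\|v^i-z^i\|^2}{2\lambda_i(k)}\Big\}.$$
If $v$ attains $F_k(z_k)$, then
$$\langle\nabla L(z_k),v-z_k\rangle\le L(v)+\tfrac\Lambda2\|v-z_k\|^2-L(z_k)\le F_k(z_k)-L(z_k)\le0.$$
Using the same $v$ at $z_{k+1}$ and applying (12) gives
$$\mathbb E[F_k(z_{k+1})\mid\mathcal F_k]\le F_k(z_k)+\tfrac32\Lambda K^2\zeta_1(k)^2.$$

Next, let $v$ attain $F_k(z)$, and put $d_i=\|v^i-z^i\|$. Shrinking each $v^i-z^i$ by the factor $t_i=\lambda_i(k+1)/\lambda_i(k)$ shows that
$$F_{k+1}(z)-F_k(z)\le\sum_i(1-t_i)\Big(Kd_i-\frac{d_i^2}{2\lambda_i(k)}\Big)\le\frac{K^2}2\sum_i\big(\lambda_i(k)-\lambda_i(k+1)\big).$$
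Both error terms are deterministic and summable. Adding their tails to $F_k(z_k)$ gives a bounded supermartingale, so $F_k(z_k)$ converges almost surely.

Finally, $L\ge R$ and $R$ is $K$-Lipschitz, so
$$R(\theta_k)-\tfrac12K^2\lambda_3(k)\le F_k(z_k)\le L(z_k).$$
Since $\lambda_3(k)\to0$, part 1 of Theorem 2 shows that $R(\theta_k)$ converges. Part 2 completes the proof. ∎
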